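# How Often Must a Safe Lifelong Learner Revise Its Shared Basis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong policy search stores its knowledge in a shared basis, which is expected to settle after a few tasks. We show that safety constraints can keep it from settling. Suppose that some basis with $k$ columns offers every task a policy that is safe with margin $\gamma$. For a learner that also uses $k$ columns, the optimal worst-case number of basis revisions in high dimension is $\exp(\Theta(k^2/\gamma^2))$, even when each task has a single linear constraint. Extra columns remove this cost at a sharp threshold: $k/\gamma^2$ columns allow fewer than $k/\gamma^2$ revisions, while $(1-\varepsilon)k/\gamma^2$ columns require exponentially many in $k$. We also obtain a dimension-free Helly theorem for $k$-flats, with Helly number $\exp(\Theta(k^2/\gamma^2))$.

## 1 Introduction

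A lifelong learner reuses what it has learned on earlier tasks. A common design writes the parameters of task $t$ as $\alpha_t=Ls_t$, with a shared basis $L$ and task-specific coefficients $s_t$ (Ruvolo & Eaton, 2013). Bou Ammar, Tutunov and Eaton (2015) added safety constraints $A_t\alpha_t\le b_t$ and an adversarial task sequence. Their learner projects $L$ in every round so that all tasks seen so far remain safe. Each change to $L$ affects every stored policy, so it is natural to ask how many of these changes are unavoidable.

Without safety constraints, few are needed. When each task's parameter can be estimated accurately, a nearly linear number of updates in the rank $k$ suffices (Balcan et al., 2015), even with only $2k$ stored features (Cao et al., 2022). Wang et al. (2025) bound the number of updates in well-specified statistical models by a task-eluder dimension. Woodruff and Zhou (2026) bound the changes needed to approximate a stream of points by a subspace. A safety constraint carries less information than a target point. It names a large convex set and does not say where a good basis should cross it.

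There are two close precedents for such feedback. Hanneke et al. (2021) relate mistake bounds for restricted hypothesis classes to abstract Helly numbers. Panigrahy (2004) fits lines to points by guessing signs, at cost $2^{O(1/\gamma^2)}$ for accuracy $\gamma$; his bound for fitting $k$-flats with relative error is doubly exponential in $k$. We know of no earlier lower bound for subspaces that must meet convex sets with a margin.

In this paper, we determine the number of revisions at width $k$ up to a constant in the exponent. We locate the width at which it becomes linear, and we give a nearly tight trade-off between width and revisions in moderate dimension. The main ingredient is a tree of $\exp(\Omega(k^2/\gamma^2))$ candidate bases. Whatever basis the learner holds, some constraint rejects it while ruling out at most one candidate.

## 2 Background

### 2.1 Safe Lifelong Policy Search

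In the model of Bou Ammar et al. (2015), task $t$ has parameters $Ls_t\in\mathbb R^d$ and a safe set $\{\alpha:A_t\alpha\le b_t\}$. The basis obeys spectral bounds, which we read as $pI\preceq L^\top L\preceq qI$. The adversary sees the learner's decision at the end of each round.

Whether a task has safe coefficients depends only on the column space of $L$. Every subspace has a basis obeying the spectral bounds, namely $\sqrt p$ times an orthonormal one. We therefore identify a basis with its column space and call the dimension its *width*.

### 2.2 Nets & Concentration

We write $\mathbb B$ for the Euclidean unit ball, $\Pi_V$ for orthogonal projection onto $V$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants. We use five standard facts; for the first three see Vershynin (2018).

**(F1)** The unit ball and the unit sphere of an $n$-dimensional normed space have $\delta$-nets of size at most $(1+2/\delta)^n$. Fix a $1$-net $\mathcal A$ of the unit sphere of $\mathbb R^k$ with $|\mathcal A|\le3^k$. For every $y\in\mathbb R^k$, some $a\in\mathcal A$ has $\langle a,y\rangle\ge\|y\|/2$.

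**(F2)** There is a constant $C_0\ge1$ such that, for $k\le d$, a $d\times k$ matrix of independent random signs has norm at most $C_0\sqrt d$ with probability at least $3/4$.

**(F3)** Let $t>0$. A random sign vector $\sigma$ satisfies $\Pr(\langle v,\sigma\rangle\ge t)\le e^{-t^2/(2\|v\|^2)}$. If $\xi$ is uniform in $\rho\mathbb B\subset\mathbb R^d$ and $\|v\|\le1$, then $\Pr(\langle v,\xi\rangle\ge t)\le e^{-dt^2/(2\rho^2)}$.

**(F4)** Let $U$ be a uniformly random $k$-dimensional subspace of $\mathbb R^n$, with $k<n$. For a unit vector $u$ and $0<\beta<1$, we have $\Pr(\|\Pi_Uu\|^2\le\beta k/n)\le(\beta e^{1-\beta})^{k/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2).

**(F5)** Take $n$ subspaces of dimension at most $s$ in a Euclidean space, $0<\delta<1$, and $d\ge C(s+\ln n)/\delta^2$. There is a linear map $\Psi$ into $\mathbb R^d$ such that $|\langle\Psi x,\Psi y\rangle-\langle x,y\rangle|\le\delta\|x\|\|y\|$ whenever $x,y$ lie in the same one of these subspaces. This is the Johnson–Lindenstrauss lemma for subspaces. It follows from Vershynin (2018, Theorem 4.6.1) and a union bound.

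## 3 Maintaining a Safe Basis

Fix a rank $k\ge1$, a width $m\ge k$, and a margin $0<\gamma<1$. The learner starts with a subspace $V_0$. In round $j=1,\dots,R$, an adversary who has seen $V_{j-1}$ reveals a closed convex safe set $P_j\subseteq\mathbb R^d$. The learner then chooses a subspace $V_j$ that meets $P_i\cap2\mathbb B$ for every $i\le j$. All of its subspaces have dimension at most $m$.

The restriction to $2\mathbb B$ keeps policies bounded, and our lower bounds do not use it. Round $j$ is a *revision* if $V_j\ne V_{j-1}$. The tasks are related as follows.

**Assumption 1.** *There are a matrix $X_\star\in\mathbb R^{d\times k}$ with $\|X_\star\|\le1$ and vectors $s_j$ with $\|s_j\|\le1$ such that $X_\star s_j+\gamma\mathbb B\subseteq P_j$ for all $j$.*

A learner that knew $X_\star$ would never revise. Let $N=N(d,k,m,\gamma)$ be the smallest bound on the number of revisions that a deterministic learner can guarantee on all sequences satisfying Assumption 1, of any length.

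### 3.1 Online Formulation

Two lemmas reduce the problem to a game with vectors orthogonal to the current basis.

**Lemma 1.** *If a subspace $V$ misses $P_j\cap2\mathbb B$, then from $V$ and $P_j$ one can find a unit vector $u\perp V$ with $\|X_\star^\top u\|>\gamma$.*

*Proof.* The projection of $P_j\cap2\mathbb B$ onto $V^\perp$ is compact and convex, and it misses the origin. Let $u$ be its point of least norm, normalized. Then $\langle u,\cdot\rangle>0$ on $P_j\cap2\mathbb B$. This set contains $X_\star s_j-\gamma u$, so $\langle X_\star^\top u,s_j\rangle>\gamma$. ∎

We call $u$ a *counterexample* to $V$.

Call a distribution $\mu$ on $d\times k$ matrices of norm at most one *$(m,\tau,\epsilon)$-evasive* if every subspace $V$ of dimension at most $m$ has a unit vector $u(V)\perp V$ with
$$\mu\{X:\|X^\top u(V)\|<\tau\}\le\epsilon .$$
This is a version of the approximate fingerprints of Angluin (1990).

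**Lemma 2.** *If an $(m,\tau,\epsilon)$-evasive distribution exists with $\tau>\gamma$, then $N+1\ge1/\epsilon$.*

*Proof.* For $\lceil1/\epsilon\rceil-1$ rounds, put $u_j=u(V_{j-1})$ and present $P_j=\{\alpha:\langle u_j,\alpha\rangle\ge\tau-\gamma\}$. This set misses $V_{j-1}$, so each round is a revision. By the union bound, some $X_\star$ of norm at most one has $\|X_\star^\top u_j\|\ge\tau$ for all $j$. Assumption 1 holds with $s_j=X_\star^\top u_j/\|X_\star^\top u_j\|$. ∎

All our lower bounds on $N$ use Lemma 2. They therefore need only one linear constraint per task, and they hold with probability one against randomized learners.

## 4 Online Learning Method

Algorithm 1 turns a rule for answering counterexamples into a safe learner. It makes no more revisions than the number of counterexamples it processes.

> **Algorithm 1: Safe Basis Maintenance**
>
> 1. **Inputs:** $k$, $m$, $\gamma$, and one of the rules below.
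> 2. Let $V$ be the rule's first proposal.
> 3. **For** $j=1$ to $R$:
>    - Receive $P_j$.
>    - **While** $V$ misses some $P_i\cap2\mathbb B$ with $i\le j$, give the rule a counterexample and replace $V$ by its next proposal.
>    - **Output** $V_j=V$ and a policy in $V\cap P_i\cap2\mathbb B$ for each $i\le j$.

### 4.1 Appending

Propose the span of all counterexamples received so far.

### 4.2 Branching

Keep a first-in, first-out queue of $d\times k$ matrices, initially holding only $0$. Propose the column space of the front matrix $W$. On counterexample $u$, remove $W$ and enqueue its children $W+ua^\top$, for $a\in\mathcal A$.

This is the perceptron (Novikoff, 1962) with branching over the missing label, a device used by Auer and Long (1999) and Panigrahy (2004).

### 4.3 Elimination

Keep a set of candidates, initially a $\gamma/2$-net of the $d\times k$ matrices of norm at most one. Propose the subspace given by Lemma 3 below for the uniform distribution on the candidates. On counterexample $u$, delete every candidate with $\|X^\top u\|\le\gamma/2$.

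We make no claim of computational efficiency for the last two rules.

## 5 Theoretical Guarantees

Our main result concerns a basis whose width is $k$ or slightly larger.

**Theorem 1 (Narrow Bases).** *For all $d$ and all $m\ge k$,*
$$N\le2\cdot3^{4k^2/\gamma^2}.$$
*If $m\le(1+c)k$, $\gamma\le c$ and $d\ge Ck^2/\gamma^4$, then*
$$N\ge\exp(ck^2/\gamma^2).$$

For wider bases, define the normalized width $\beta=(m+1)\gamma^2/k$.

**Theorem 2 (Sharp Threshold).** *If $\beta\ge1$, then $N<k/\gamma^2$. If $\beta<1$ and $m<d$, then*
$$N+1\ge(\beta e^{1-\beta})^{-k/2}\ge e^{(1-\beta)^2k/4}.$$

**Theorem 3 (Width–Revision Trade-off).** *If $k\le m<d\le ck/\gamma^2$, then*
$$c\Big(\frac{kd}{m}+k\ln\frac1\beta\Big)\le\ln(N+1)\le C\Big(\frac{kd}{m}\ln\frac1\beta+\ln d\Big).$$

**Proof Roadmap:** We first bound the number of counterexamples for each rule (Sect. 5.1). We then build the tree of candidates behind Theorem 1 (Sect. 5.2), and finally derive the three lower bounds (Sect. 5.3). Lemmas 3, 5 and 6 are proved in Appendix A.

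### 5.1 Bounding the Number of Counterexamples

The elimination rule rests on the following lemma.

**Lemma 3.** *Let $k\le m<d$ and $\beta\le1$. Put $\lambda=C_1\frac{kd}{m}\ln\frac e\beta$, where $C_1$ is a large absolute constant. For every finitely supported distribution $\mu$ on $d\times k$ matrices of norm at most one, there is a subspace $V$ of dimension at most $m$ such that*
$$\mu\{X:\|X^\top u\|\le\gamma/2\}\ge e^{-\lambda}\qquad\text{for every unit vector }u\perp V .$$

**Lemma 4.** *Under Assumption 1, the number of counterexamples is:*

- *(a) less than $k/\gamma^2$ for appending;*
- *(b) at most $2\cdot3^{4k^2/\gamma^2}$ for branching;*
- *(c) at most $e^\lambda dk\ln(5/\gamma)$ for elimination, under the hypotheses of Lemma 3.*

*Proof.* (a) The counterexamples $u_1,\dots,u_n$ are orthonormal. If $n\ge1$, then
$$n\gamma^2<\sum_i\|X_\star^\top u_i\|^2\le\|X_\star\|_{\mathsf F}^2\le k .$$

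(b) Each update has $W^\top u=0$, so a matrix of generation $t$ has $\|W\|_{\mathsf F}^2=t$. Call it *good* if $\langle X_\star,W\rangle\ge t\gamma/2$. The initial matrix is good. A good matrix that is removed has a good child, by (F1) and Lemma 1. Hence the queue always holds a good matrix.

By Cauchy–Schwarz, a good matrix has $t\gamma/2\le\sqrt{kt}$, so $t\le4k/\gamma^2$. The front matrix has the lowest generation in the queue. Therefore at most $\sum_{t\le4k/\gamma^2}3^{kt}\le2\cdot3^{4k^2/\gamma^2}$ matrices are removed.

(c) There are at most $(5/\gamma)^{dk}$ candidates initially. A candidate within $\gamma/2$ of $X_\star$ is never deleted. Each counterexample deletes at least an $e^{-\lambda}$ fraction of the remaining candidates. ∎

### 5.2 Constructing the Tree of Candidates

Each level of the tree will hide about $k^2$ bits while adding only a constant to the squared operator norm. A margin of order $\gamma$ then permits about $1/\gamma^2$ levels. The edges are labeled by the following code.

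**Lemma 5.** *There is a constant $c_0>0$ with the following property. For every $k\ge1$ there is a set $\mathcal M$ of $k\times k$ matrices, with $e^{c_0k^2}\le|\mathcal M|\le2^{k^2}$, such that:*

- *each $M\in\mathcal M$ has $\|M\|\le C_0$ and unit rows $M_1,\dots,M_k$;*
- *each set $\mathcal C_i=\{M_i:M\in\mathcal M\}$ has at most $2^k$ elements, at pairwise distances at least $1$;*
- *distinct members of $\mathcal M$ differ in at least $k/2$ rows.*

Take the tree of depth $D\ge1$ in which the children of every internal node are indexed by $\mathcal M$. Each internal node $\nu$ gets its own *label coordinates* $f_{\nu,i}$ and *echo coordinates* $g_{\nu,i,a}$, for $i\le k$ and $a\in\mathcal C_i$. Let $E$ be the Euclidean space having all these vectors as an orthonormal basis.

For each leaf $\ell$, define a matrix $Y_\ell$ with $k$ columns in $E$. If the path to $\ell$ passes from $\nu$ to its child $M$, set
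$$Y_\ell^\top f_{\nu,i}=M_i,\qquad Y_\ell^\top g_{\nu,i,M_i}=e_i\qquad(i\le k),$$
where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. All other rows of $Y_\ell$ are zero. Then $Y_\ell^\top Y_\ell$ is a sum of $D$ terms of the form $M^\top M+I$, so
$$\|Y_\ell\|\le K:=C_0\sqrt{2D}.$$

The label coordinates force the learner to commit to rows of $M$. The echo coordinates let a single constraint check nearly all of those commitments at once.

A *block* is a subspace of the form $\operatorname{span}\{f_{\nu,i}:i\le k\}$ or $\operatorname{span}\{g_{\nu,i,a_i}:i\le k\}$, with $a_i\in\mathcal C_i$. There are at most $|\mathcal M|^D(1+2^{k^2})$ blocks.

**Lemma 6.** *Let $\eta=1/30$ and $c_1=\eta^4/C_0^2$. Let $\hat Y$ be any matrix with $k$ columns in $E$, and let $Z\subseteq E$ be any subspace of dimension at most $c_1k$. Then there is a vector $z\perp Z$, with $\|z\|\le2$ and lying in the sum of two blocks, such that*
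$$\|(Y_\ell-\hat Y)^\top z\|\ge\eta\qquad\text{for all leaves }\ell\text{ except at most one.}$$

### 5.3 Completing the Proofs

**Lemma 7.** *If $\gamma\le c$, $m\le(1+c_1)k$ and $d\ge Ck^2/\gamma^4$, then there is an $(m,3\gamma,\epsilon)$-evasive distribution with $1/\epsilon\ge1+\exp(ck^2/\gamma^2)$.*

*Proof.* Let $D=\lfloor(2000C_0\gamma)^{-2}\rfloor$, which is at least $2$ when $c$ is small. In $\mathbb R^k\oplus E$, define
$$X_\ell=\frac1{\sqrt2}\begin{pmatrix}I\\ Y_\ell/K\end{pmatrix},\qquad\text{so that }\|X_\ell\|\le1 .$$

**Step 1: Answering a subspace.** Let $V\subseteq\mathbb R^k\oplus E$ have dimension at most $m$. We find a unit vector $u\perp V$ with $\|X_\ell^\top u\|\ge8\gamma$ for all leaves but at most one.

If the projection of $V$ onto $\mathbb R^k$ is not surjective, there is a unit vector $u=(y,0)\perp V$. It has $\|X_\ell^\top u\|=1/\sqrt2$ for every $\ell$.

Otherwise we can write
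$$V=\operatorname{col}\begin{pmatrix}I\\ \hat Y/K\end{pmatrix}+(0\oplus Z),\qquad\dim Z=\dim V-k\le c_1k .$$
Take $z$ from Lemma 6 and put $v=(-\hat Y^\top z/K,\;z)$, which is orthogonal to $V$. With $\Delta=\|(Y_\ell-\hat Y)^\top z\|$, we have
$$\|X_\ell^\top v\|=\frac{\Delta}{\sqrt2K},\qquad\|v\|\le\frac\Delta K+2\|z\|\le\Delta+4 .$$
For all leaves but at most one, $\Delta\ge1/30$. In particular $v\ne0$, and for these leaves $u=v/\|v\|$ satisfies
$$\|X_\ell^\top u\|\ge\frac1{121\sqrt2K}=\frac1{242C_0\sqrt D}\ge8\gamma .$$

**Step 2: Reducing the dimension.** Consider all sums of $\mathbb R^k$, two blocks, and one column space $\operatorname{col}X_\ell$. There are $\exp(O(k^2D))$ such subspaces, each of dimension at most $4k$. Since $d\ge Ck^2/\gamma^4$, fact (F5) with $\delta=\gamma$ supplies a map $\Psi$ into $\mathbb R^d$. The matrices $X'_\ell=\Psi X_\ell/\sqrt2$ have norm at most one.

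Given $V'\subseteq\mathbb R^d$ of dimension at most $m$, apply Step 1 to $V=\Psi^\top V'$. The resulting $u$ lies in the sum of $\mathbb R^k$ and two blocks. Hence $\Psi u\perp V'$, $0<\|\Psi u\|\le\sqrt2$, and
$$\|X_\ell^\top\Psi^\top\Psi u-X_\ell^\top u\|\le\gamma\qquad\text{for every }\ell .$$
So $u'=\Psi u/\|\Psi u\|$ has $\|X_\ell'^\top u'\|\ge7\gamma/2$ for all leaves but at most one.

Thus $X'_\ell$, for a uniformly random leaf, is $(m,3\gamma,|\mathcal M|^{-D})$-evasive. Finally, $|\mathcal M|^D-1\ge|\mathcal M|^{D/2}\ge\exp(ck^2/\gamma^2)$. ∎

**Proof of Theorem 1.** Branching uses width at most $k$, so Lemma 4(b) gives the upper bound. Lemmas 2 and 7 give the lower bound. ∎

**Proof of Theorem 2.** If $\beta\ge1$, appending receives fewer than $k/\gamma^2\le m+1$ counterexamples. Its width therefore never exceeds $m$.

If $\beta<1$, fix a copy of $\mathbb R^{m+1}$ in $\mathbb R^d$. Let the columns of $X$ be an orthonormal basis of a uniformly random $k$-dimensional subspace of it. Every $V$ of dimension at most $m$ is orthogonal to some unit vector in $\mathbb R^{m+1}$.

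For $\beta<\beta'<1$, fact (F4) shows that $X$ is evasive with
$$\tau=\sqrt{\beta'k/(m+1)}>\gamma,\qquad\epsilon=(\beta'e^{1-\beta'})^{k/2}.$$
Apply Lemma 2 and let $\beta'\downarrow\beta$. The last inequality of the theorem follows from $-\ln\beta\ge(1-\beta)+(1-\beta)^2/2$. ∎

**Proof of Theorem 3.** Here $\beta\le d\gamma^2/k\le c$ and $\gamma^{-2}\le d/\beta$. Taking logarithms in Lemma 4(c) gives the upper bound.

For the lower bound, let $G$ be a random $d\times k$ sign matrix. Given $V$, choose a coordinate vector $x$ of $\mathbb R^d$ for which $w=\Pi_Vx$ has $\|w\|^2\le m/d$. This is possible because $\operatorname{tr}\Pi_V\le m$. Put $u=(x-w)/\|x-w\|$, so that $u\perp V$.

Since $\|x-w\|\le1$, we have $\|G^\top u\|\ge\sqrt k-\|G^\top w\|$. By (F1) and (F3),
$$\Pr\big(\|G^\top w\|>\sqrt k/2\big)\le3^ke^{-kd/(32m)} .$$
Condition on the event in (F2) and put $X=G/(C_0\sqrt d)$. This distribution is evasive with
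$$\tau=\frac{\sqrt{k/d}}{2C_0},\qquad\epsilon=4^ke^{-kd/(32m)},$$
and $\tau>\gamma$ when $c$ is small. Hence $\ln(N+1)\ge kd/(32m)-k\ln4$.

Theorem 2 also gives $\ln(N+1)\ge\frac k4\ln\frac1\beta$. Adding the two inequalities and using $\beta\le4^{-8}$ proves the lower bound. ∎

## 6 Applications

### 6.1 A Helly Theorem for Flats

Adiprasito et al. (2020) proved that if every $h$ members of a finite family of convex subsets of $\mathbb B$ share a point, then some point is within $1/\sqrt h$ of all members. We obtain the analogue for flats.

Let $H(k,\gamma)$ be the least $h$ for which the following holds in every dimension. If every $h$ or fewer members of a finite family of compact convex subsets of $\mathbb B$ meet a common affine flat of dimension at most $k$, then some such flat passes within $\gamma$ of all members.

**Corollary 1.** *For $k\ge1$ and $\gamma\le c$, we have $H(k,\gamma)=\exp(\Theta(k^2/\gamma^2))$.*

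*Proof.* For the upper bound, let $\delta=\gamma/4$ and $h=\lfloor2\cdot3^{4(k+1)^2/\delta^2}\rfloor+1$. Replace each member $T$ by the closed $\delta$-neighborhood of $\{(\alpha,1)/\sqrt2:\alpha\in T\}$. Any $h$ of the new sets satisfy Assumption 1 with rank $k+1$ and margin $\delta$.

Run the branching learner, always presenting a set that its subspace misses. By Theorem 1, this cannot last $h$ rounds. So some subspace $V$ of dimension at most $k+1$ meets all the new sets.

For each $T$ there are then $(y,t)\in V$ and $\alpha\in T$ with $\|(y,t)-(\alpha,1)\|\le\sqrt2\delta$. Consequently
$$\|y/t-\alpha\|\le\frac{\|y-\alpha\|+|1-t|}{t}\le\frac{2\delta}{1-\sqrt2\delta}\le\gamma .$$
The flat $\{y:(y,1)\in V\}$ therefore passes within $\gamma$ of every member.

For the lower bound, use Lemma 7 with $m=k$. Take the caps $\{\alpha\in\mathbb B:\pm\langle u(V),\alpha\rangle\ge3\gamma\}$ over all $k$-dimensional $V$. By the union bound, any fewer than $1/\epsilon$ of them meet the column space of one candidate.

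On a flat parallel to $V$, the function $\langle u(V),\cdot\rangle$ is constant. Such a flat is thus at distance at least $3\gamma$ from one of the two caps of $V$. The $k$-flats meeting $2\mathbb B$ form a compact set, so finitely many caps suffice to keep every flat at distance more than $\gamma$ from one of them. ∎

### 6.2 Regret of a Committed Basis

Suppose a deterministic learner commits to a subspace $V$ of dimension at most $k$ before each task arrives. It then sees a convex $1$-Lipschitz loss $l_j$ on $\mathbb B$ and pays $\min_{V\cap\mathbb B}l_j$. Assume that one $k$-dimensional subspace contains a minimizer of every loss, and measure regret against it. This game differs from that of Bou Ammar et al. (2015), whose $O(\sqrt R)$ bound concerns linearized losses and a fixed finite set of tasks.

**Corollary 2.** *For $R\ge2$, the minimax regret of this game, maximized over $d$, is*
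$$\Theta\big(R\min\{1,\,k/\sqrt{\ln R}\}\big).$$

*Proof.* No round has regret above $1$, because $0\in V$. If $\gamma=3k/\sqrt{\ln R}$ is less than $1$, run the branching learner on $P_j=\arg\min l_j+\gamma\mathbb B$. When its subspace meets $P_j$, projecting a nearest minimizer onto that subspace gives regret at most $\gamma$. By Lemma 4(b), there are at most $2\sqrt R$ other rounds.

Conversely, take $\gamma=c'\min\{1,k/\sqrt{\ln R}\}$, with $c'$ small enough that Lemma 7 gives $1/\epsilon>R$. Answer $V$ with the loss $\max\{0,\gamma-\langle u(V),\alpha\rangle\}$. The learner pays $\gamma$ in every round, while the column space of some candidate pays nothing. ∎

### 6.3 Oblivious Task Sequences

Against a randomized learner, the lower bounds need an adversary that sees the basis. If the tasks are fixed in advance, the following standard argument gives a polynomial bound at width $k$.

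Order the net of Sect. 4.3 at random, and use the first candidate whose column space meets all sets $P_i\cap2\mathbb B$ so far. A candidate within $\gamma/2$ of $X_\star$ always qualifies. If $n_j$ candidates qualify after round $j$, that round is a revision with probability at most $1-n_j/n_{j-1}\le\ln(n_{j-1}/n_j)$. The expected total is at most $dk\ln(5/\gamma)$.

## 7 Conclusion

Safety constraints can force a basis of width $k$ to be revised $\exp(\Theta(k^2/\gamma^2))$ times, although one fixed basis is safe throughout. Width $k/\gamma^2$ reduces this to a linear number. For any fixed smaller fraction of that width, the count stays exponential in $k$ unless the basis spans the whole space.

One regime is not settled here. When $d\gg k/\gamma^2$ and $(1+c)k<m<ck/\gamma^2$, Theorem 3 applied in a coordinate subspace and Theorem 1 place $\ln(N+1)$ between $\Omega(k^2/(m\gamma^2))$ and $O(k^2/\gamma^2)$. We have not determined its order there.

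## A Proofs of Theoretical Guarantees

### A.1 Proof of Lemma 3

We take $V$ to be the span of independent samples from $\mu$. The analysis perturbs $u$ at random, as in PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002). Put
$$\Lambda=\ln\frac e\beta,\qquad r=\Big\lfloor\frac mk\Big\rfloor\ge\frac m{2k},\qquad\epsilon=e^{-\lambda},\qquad\theta=\frac\gamma4,\qquad\rho^2=\frac{d\theta^2}{16\lambda}.$$
Then $\beta/(512C_1\Lambda)\le\rho^2\le1$. Let $\xi$ be uniform in $\rho\mathbb B$. By (F1) and (F3), every $X$ with $\|X\|\le1$ satisfies
$$\Pr(\|X^\top\xi\|>\theta)\le3^ke^{-2\lambda}\le\epsilon.\tag{1}$$

Define
$$\mathcal W=\big\{w\in2\mathbb B:\ \mu\{X:\|X^\top w\|\le\theta\}\le8\epsilon\big\}.$$
Draw $X_1,\dots,X_r$ independently from $\mu$. Let $\mathcal W'$ consist of those $w\in\mathcal W$ for which $\|X_i^\top w\|\le\theta$ for at least $r/2$ indices $i$. A fixed $w\in\mathcal W$ lies in $\mathcal W'$ with probability at most $2^r(8\epsilon)^{r/2}$. We may therefore fix samples for which
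$$\operatorname{vol}\mathcal W'\le(32\epsilon)^{r/2}\operatorname{vol}(2\mathbb B).\tag{2}$$
Let $V$ be the span of their columns. Its dimension is at most $rk\le m$.

**Claim:** If a unit vector $u\perp V$ has $\mu\{X:\|X^\top u\|\le2\theta\}<\epsilon$, then $\operatorname{vol}\mathcal W'\ge\frac12\operatorname{vol}(\rho\mathbb B)$.

**Proof:** By (1), the expectation over $\xi$ of $\mu\{X:\|X^\top(u+\xi)\|\le\theta\}$ is at most $2\epsilon$. By Markov's inequality, $u+\xi\in\mathcal W$ with probability at least $3/4$.

Also $X_i^\top(u+\xi)=X_i^\top\xi$. By (1) and Markov's inequality, more than half of these vectors have norm above $\theta$ with probability at most $2\epsilon\le1/4$. Hence $u+\xi\in\mathcal W'$ with probability at least $1/2$. ∎

If such a $u$ existed, the claim and (2) would give
$$\frac r2(\lambda-\ln32)\le d\ln\frac4\rho .$$
For large $C_1$, the left side is at least $r\lambda/4\ge C_1d\Lambda/8$. The right side is at most
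$$\frac d2\ln\frac{2^{13}C_1\Lambda}{\beta}\le d\Big(\Lambda+\frac12\ln(2^{13}C_1)\Big).$$
Since $\Lambda\ge1$, this is a contradiction once $C_1$ is a large enough absolute constant. ∎

### A.2 Proof of Lemma 5

For $k$ below any fixed bound, $\mathcal M=\{I,-I\}$ works after decreasing $c_0$. So let $k$ be large, and put $n=\lceil e^{k/40}\rceil$.

Draw independent uniform vectors $v_{i,a}\in\{\pm k^{-1/2}\}^k$ for $i\le k$ and $a\le n$. By (F3), the probability that $\langle v_{i,a},v_{i,a'}\rangle>1/2$ for some $i$ and some $a\ne a'$ is at most $kn^2e^{-k/8}<1/2$. Outside this event, vectors with the same index $i$ are at pairwise distances at least $1$.

A word $(a_1,\dots,a_k)\in\{1,\dots,n\}^k$ defines the matrix with rows $v_{i,a_i}$. By (F2) and Markov's inequality, with probability at least $1/2$ at least half of the words give matrices of norm at most $C_0$. Fix vectors having both properties.

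Among these words, greedily choose a set whose members differ pairwise in at least $k/2$ positions, as in the Gilbert–Varshamov bound. Each choice excludes at most $2^kn^{k/2}$ words. We therefore obtain at least $n^{k/2}2^{-k-1}\ge e^{k^2/100}$ matrices. The upper bounds on $|\mathcal M|$ and $|\mathcal C_i|$ hold because every entry is $\pm k^{-1/2}$. ∎

### A.3 Proof of Lemma 6

Write $\Delta_\ell(z)=\|(Y_\ell-\hat Y)^\top z\|$, which is a seminorm in $z$. Suppose, for contradiction, that no vector satisfies the lemma.

Call $z$ *admissible* if $z\perp Z$, $\|z\|\le1$, and $z$ lies in one block. An admissible $z$ *marks* a set $S$ of leaves if
$$\Delta_\ell(z)\le\tfrac14\quad\text{for }\ell\in S,\qquad\Delta_\ell(z)\ge\tfrac12\quad\text{for }\ell\notin S .$$

A set and its complement cannot both be marked, since the sum of the two vectors would have $\Delta_\ell\ge1/4$ on every leaf and would satisfy the lemma. A single leaf cannot be marked either, since the marking vector would satisfy the lemma. We will descend the tree and mark a single leaf.

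**Claim 1:** Let $\phi$ be a map from the leaves to $\mathbb R^k$ whose distinct values are at distances at least $1$. Suppose that $S=\{\ell:\phi(\ell)\ne0\}$ is marked or contains every leaf. Let $z$ be admissible, with $\|Y_\ell^\top z-\phi(\ell)\|\le\eta$ for all $\ell$. Then $\hat Y^\top z$ is within $2\eta$ of a nonzero value $a$ of $\phi$, and $z$ marks $\{\ell:\phi(\ell)=a\}$.

**Proof:** If $\hat Y^\top z$ were farther than $2\eta$ from every value of $\phi$, then $\Delta_\ell(z)>\eta$ for all $\ell$, and $z$ would satisfy the lemma. So it is within $2\eta$ of some value $a$.

It follows that $\Delta_\ell(z)\le3\eta$ where $\phi(\ell)=a$, and $\Delta_\ell(z)\ge1-3\eta$ elsewhere. Thus $z$ marks $\{\ell:\phi(\ell)=a\}$. If $a=0$, then $S$ omits a leaf, so $S$ and its complement are both marked. This is impossible. ∎

Let $S_\nu$ be the set of leaves below a node $\nu$.

**Claim 2:** Let $\nu$ be an internal node. If $\nu$ is the root or $S_\nu$ is marked, then $S_{\nu'}$ is marked for some child $\nu'$ of $\nu$.

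**Proof:** We read the learner's labels, then its echoes, and then test the echoes together.

*Step 1: Labels.* Let $F=\operatorname{span}\{f_{\nu,i}:i\le k\}$, and let $Q$ be the orthogonal projection onto $F\cap Z^\perp$. This subspace has codimension at most $c_1k$ in $F$, so
$$\sum_{i\le k}\|f_{\nu,i}-Qf_{\nu,i}\|^2\le c_1k .$$
Hence the set $\mathcal I=\{i:\|f_{\nu,i}-Qf_{\nu,i}\|\le\eta/C_0\}$ has at least $(1-\eta^2)k$ elements.

Each $Y_\ell^\top$ has norm at most $C_0$ on $F$. For $i\in\mathcal I$, Claim 1 therefore applies to $z=Qf_{\nu,i}$ and $\phi(\ell)=Y_\ell^\top f_{\nu,i}$, whose support is $S_\nu$. It gives $a_i\in\mathcal C_i$ such that
$$T_i=\{\ell:Y_\ell^\top f_{\nu,i}=a_i\}$$
is marked.

*Step 2: Echoes.* For $i\in\mathcal I$, put $g_i=g_{\nu,i,a_i}$. By construction, $Y_\ell^\top g_i=e_i$ if $\ell\in T_i$, and $Y_\ell^\top g_i=0$ otherwise. So $Y_\ell^\top$ has norm at most $1$ on $F'=\operatorname{span}\{g_i:i\in\mathcal I\}$, which is contained in a block.

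Let $Q'$ be the orthogonal projection onto $F'\cap Z^\perp$. As in Step 1, the set
$$\mathcal J=\{i\in\mathcal I:\|g_i-Q'g_i\|\le\eta\}$$
has at least $(1-2\eta^2)k$ elements. For $i\in\mathcal J$, apply Claim 1 to $z=Q'g_i$ and $\phi(\ell)=Y_\ell^\top g_i$, whose support $T_i$ is marked. This gives
$$\|\hat Y^\top Q'g_i-e_i\|\le2\eta .$$

*Step 3: One joint test.* For independent random signs $\sigma_i$, put
$$g=\frac1{\sqrt k}\sum_{i\in\mathcal J}\sigma_ig_i,\qquad y=\frac1{\sqrt k}\sum_{i\in\mathcal J}\sigma_ie_i,\qquad z=Q'g .$$
Cross terms vanish in expectation, so $\mathbb E\|g-z\|^2\le\eta^2$ and $\mathbb E\|\hat Y^\top z-y\|^2\le4\eta^2$. We can therefore fix signs with
$$\|g-z\|+\|\hat Y^\top z-y\|\le3\eta .$$
The vector $z$ is admissible.

Let $h(\ell)=|\{i\in\mathcal J:\ell\notin T_i\}|/k$. Then $\|Y_\ell^\top g-y\|^2=h(\ell)$. Since $g-z\in F'$, we obtain
$$\big|\Delta_\ell(z)-\sqrt{h(\ell)}\big|\le3\eta\qquad\text{for every leaf }\ell.\tag{3}$$

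Some leaf has $h(\ell)<16\eta^2$, because otherwise (3) shows that $z$ satisfies the lemma. Leaves outside $S_\nu$ have $h=|\mathcal J|/k\ge1-2\eta^2$. So this leaf lies below a child $\nu'$ of $\nu$, indexed by some $M\in\mathcal M$.

The function $h$ is constant on $S_{\nu'}$. By (3), $\Delta_\ell(z)\le7\eta<1/4$ there.

Every other child is indexed by a matrix that differs from $M$ in at least $k/2$ rows. At most $2\eta^2k$ of these rows lie outside $\mathcal J$, and fewer than $16\eta^2k$ rows in $\mathcal J$ have $M_i\ne a_i$. So the leaves of that child have
$$h\ge\tfrac12-18\eta^2=0.48 .$$
By (3), every leaf outside $S_{\nu'}$ has $\Delta_\ell(z)\ge\sqrt{0.48}-0.1>1/2$. Thus $z$ marks $S_{\nu'}$. ∎

Applying Claim 2 a total of $D$ times, starting at the root, marks a single leaf. This contradiction proves the lemma. ∎
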